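\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\ov}{\bar v}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\qua}{quad}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Optimal Size and Shape of Neighborhoods in Quadratic Bundle Characterizations of Variational Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Quadratic bundles characterize variational $s$-convexity of prox-regular functions on $\R^n$, but the neighborhood on which the conclusion holds is left unspecified. We determine how far this can be improved. Let a function have an $r$-weakly convex model on primal and dual balls of radius $\ve$, and let all its quadratic bundles there be bounded below by $\frac s2\|\cdot\|^2$. For each $s\in\R$ and $n\ge2$, the best radius of variational $s$-convexity that can be guaranteed is asymptotic to $\ve\sqrt{8\gamma(s)/r}$ as $r\to\infty$, with an explicit constant $\gamma(s)$. We then consider arbitrary bounded open convex neighborhoods $U$ and $V$ and ask when, for functions prox-regular on $U\times V$, nonnegative bundles force the subgradient inequality on the whole connected piece of the localized subdifferential graph through the reference pair. This is always so for $n\le2$. For $n\ge3$ it is so exactly when $U$ and $V$ are ellipsoids centered at the reference pair and polar to each other up to scaling.\\[1ex]
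{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 90C31, 52A21}

\section{Introduction}

{\em Variational convexity}, introduced by Rockafellar \cite{R19}, requires the values and subgradients of a function $f$ to agree with those of a convex minorant within a primal-dual neighborhood $U\times V$. Allowing the minorant to be $s$-convex with $s\in\R$ gives a scale of properties that runs from prox-regularity to strong variational convexity, and the latter implies {\em tilt stability} of local minimizers in the sense of \cite{PoR}. Khanh, Mordukhovich, Phat, and Viet \cite{KMPV} characterized these properties, for prox-regular functions that need not be subdifferentially continuous, by lower bounds on the {\em quadratic bundles} of \cite{R23,KMPV0}. Related tests are due to Rockafellar \cite{R24}, Gfrerer \cite{Gf}, and Ding, Sarabi, and Wang \cite{DSW}.

These tests yield variational $s$-convexity on {\em some} neighborhood. The classical test gives more: a Hessian bound on an open convex set yields $s$-convexity on that same set. Phat and Rockafellar \cite[Corollary~3.8 and Theorem~3.10]{PR} have recently proved nonsmooth results of this kind, for locally Lipschitz functions on open convex sets and for weakly convex functions on $\R^n$. Their hypotheses involve {\em all} subgradients, which corresponds to $V=\R^n$ and to ordinary convexity; see also \cite{KKMM} on local and global monotonicity of operators. The restriction to a bounded set $V$ is what separates variational convexity from convexity. We know of no earlier result on how much of $U\times V$ survives the test in that case.

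This paper answers the question in two respects. The first is {\em size}. Suppose that $f$ is $r$-level prox-regular with radius $\ve$, in the sense of Definition~\ref{def:vc}, and that its quadratic bundles are bounded below by $\frac s2\|\cdot\|^2$ throughout the corresponding localization of $\partial f$, where $s>-r$. We prove that $f$ is variationally $s$-convex with radius
\begin{equation}\label{eq:rho}
\rho:=\frac{\ve}{\sqrt{\dfrac{r+s}{8\gamma(s)}}+12(1+|s|)},\qquad
\gamma(s):=\begin{cases}1/(2|s|),&s\le-1,\\ 1+s/2,&|s|\le1,\\ 2-1/(2s),&s\ge1.\end{cases}
\end{equation}
For every $s$ and every $n\ge2$, an example shows that neither the exponent nor the constant in the leading term $\ve\sqrt{8\gamma(s)/r}$ can be improved as $r\to\infty$. In particular, no radius independent of $r$ exists. For comparison, the argument of \cite{KMPV} uses a Moreau envelope with parameter $\lambda<1/r$, and the set on which the hypothesis controls this envelope may be a ball of radius only $\lambda\ve$.

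The second respect is {\em shape}. For nonnegative bundles and Euclidean balls centered at the reference pair, we show that the subgradient inequality holds, with no shrinking, between any two points of the {\em connected component} of the localization through that pair. The Tietze--Nakajima theorem and its descendants \cite{BK} suggest that the same should hold for all bounded open convex $U$ and $V$. We prove that it does when $n\le2$. When $n\ge3$, it holds only for centered ellipsoids that are mutually polar up to scaling. For every other pair we construct a function whose localization is connected and has uniformly positive-definite bundles, yet is not even monotone.

The positive results use the deformation method behind the mountain pass theorem \cite{AR}. Deriving global conclusions from the absence of mountain passes is a familiar idea, see \cite{Kat}, as is its use under inequality constraints \cite{JJT}. Ellipsoids enter through a theorem of Kakutani \cite{Ka}.

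Section~\ref{sec:prel} fixes the terminology, and Section~\ref{sec:tools} contains three auxiliary lemmas. Section~\ref{sec:size} treats the size of neighborhoods and Section~\ref{sec:shape} their shape. Section~\ref{sec:tilt} draws the consequences for tilt stability, and Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries from Variational Analysis}\label{sec:prel}

All functions are proper and l.s.c.\ with values in $\R\cup\{\infty\}$, and $\partial$ is the limiting subdifferential \cite{RW}. We write $B(x,a)$ for an open Euclidean ball, $B_a:=B(0,a)$, and $\delta_C$ for an indicator function. A {\em continuum} is a nonempty compact connected set. A continuum with more than one point has no isolated points. Any sequence of continua in a compact set has a subsequence converging to a continuum in the Hausdorff metric.

A function $h$ is {\em $s$-convex} if $h-\frac s2\|\cdot\|^2$ is convex, and {\em $r$-weakly convex} ($r\ge0$) if it is $(-r)$-convex. In the latter case, convex analysis and Minty's theorem \cite[Chapter~12]{RW} give the following facts. The set $\gph\partial h$ is closed, and $(x,v)\mapsto h(x)$ is continuous on it. If $\lambda>0$ and $\lambda r<1$, then $(x,v)\mapsto x+\lambda v$ is a homeomorphism of $\gph\partial h$ onto $\R^n$. The {\em Moreau envelope} $e_\lambda h(z):=\inf_x\{h(x)+\frac1{2\lambda}\|x-z\|^2\}$ then has a Lipschitz gradient, satisfies $e_\lambda h\le h$, and
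\begin{equation}\label{eq:env}
e_\lambda h(x+\lambda v)=h(x)+\tfrac\lambda2\|v\|^2,\quad\nabla e_\lambda h(x+\lambda v)=v\quad\text{for }(x,v)\in\gph\partial h.
\end{equation}

The next definition is \cite[Definition~2.2]{KMPV} with the neighborhoods made explicit. We keep the level $\bar\alpha$ of function values as a parameter separate from the radius.

\begin{Definition}\label{def:vc}
Let $\ov\in\partial f(\ox)$, and let $U$ and $V$ be bounded open convex neighborhoods of $\ox$ and $\ov$. We call $f$ {\em variationally $s$-convex at $\ox$ for $\ov$ on $U\times V$} if there are $\bar\alpha>f(\ox)$ and an $s$-convex function $h$, the {\em model}, such that $h\le f$ on $U$,
\begin{equation}\label{eq:Gamma}
\Gamma:=\{(x,v)\in(U\times V)\cap\gph\partial f\mid f(x)<\bar\alpha\}=(U\times V)\cap\gph\partial h,
\end{equation}
and $h(x)=f(x)$ for $(x,v)\in\Gamma$. For $s=-r\le0$ this is called {\em $r$-level prox-regularity}. The property holds {\em with radius} $\ve$ if $U=B(\ox,\ve)$ and $V=B(\ov,\ve)$.
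\end{Definition}

An $r$-weakly convex function is $r$-level prox-regular on every such $U\times V$, with $h=f$ and $\bar\alpha$ large.

A {\em generalized quadratic form} is the sum of a quadratic form and the indicator function of a subspace. The {\em second subderivative} $d^2f(x|v)$ is the lower epi-limit, as $t\downarrow0$, of the functions $w\mapsto2t^{-2}[f(x+tw)-f(x)-t\la v,w\ra]$. If it is a full epi-limit and a generalized quadratic form, then $f$ is {\em generalized twice differentiable} at $x$ for $v$. The {\em quadratic bundle} $\qua f(x|v)$ consists of the generalized quadratic forms that are epi-limits of $\frac12d^2f(x_k|v_k)$ along such pairs $(x_k,v_k)\in\gph\partial f$ with $(x_k,v_k,f(x_k))\to(x,v,f(x))$.

\begin{Proposition}[{\cite[Theorem~4.4]{KMPV}}]\label{prop:source}
Let $f$ be prox-regular at $x$ for $v$. If $f$ is variationally $s$-convex at $x$ for $v$, then $q\ge\frac s2\|\cdot\|^2$ for all $q\in\qua f(x|v)$. Conversely, this bound implies that $f$ is variationally $s'$-convex at $x$ for $v$, on some neighborhood, for each $s'<s$.
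\end{Proposition}

For $f$ prox-regular on $U\times V$ and $\Gamma$ as in \eqref{eq:Gamma}, we study the {\em bundle test}
\begin{equation}\tag{$Q_s$}
q(w)\ge\tfrac s2\|w\|^2\quad\text{for all }(x,v)\in\Gamma,\ q\in\qua f(x|v),\ w\in\R^n.
\end{equation}
The data in Definition~\ref{def:vc} serve at every point of $\Gamma$. Hence variational $s$-convexity on $U\times V$ implies $(Q_s)$ on the same neighborhood. Our subject is the converse.

Assume $(Q_s)$, and fix $(x,v)\in\Gamma$ and $s'<s$. Proposition~\ref{prop:source} provides an $s'$-convex model of $f$ at $x$ for $v$. Since $f=h$ is continuous along $\Gamma$, a neighborhood of $(x,v)$ in $\Gamma$ lies in the subdifferential graph of that model. Thus the weakly convex model $h$ has the following property:
\begin{itemize}
\item[$(L_s)$] For each $s'<s$, every point of $(U\times V)\cap\gph\partial h$ has a neighborhood in $\gph\partial h$ on which $\la v-v',x-x'\ra\ge s'\|x-x'\|^2$ for all pairs $(x,v)$, $(x',v')$.
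\end{itemize}
The positive results below use only $(L_s)$. After a translation and the subtraction of an affine function, we may assume that $h$ is {\em normalized}: $\ox=\ov=0$, $h(0)=0$, and $0\in\partial h(0)$.

\section{Smoothing, Deformation, and Convex Extension}\label{sec:tools}

The first lemma reduces matters to smooth functions at an arbitrarily small cost in $U$ and $V$.

\begin{Lemma}\label{lem:smooth}
Let $h$ be weakly convex and normalized and satisfy $(L_s)$ on $U\times V$. Let $U'\subset U$ and $V'\subset V$ be compact. For all small $\lambda>0$ there is $F_\lambda\in\mathcal C^\infty(\R^n)$ with $F_\lambda(0)=0$ and $\nabla F_\lambda(0)=0$ such that:
\begin{itemize}
\item[\bf(i)] $\nabla^2F_\lambda(z)\succ sI$ whenever $z\in U'$ and $\nabla F_\lambda(z)\in V'$.
\item[\bf(ii)] $F_\lambda-e_\lambda h$ and its gradient tend to zero uniformly on bounded sets as $\lambda\downarrow0$.
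\end{itemize}
\end{Lemma}
\begin{proof}
Put $e:=e_\lambda h$ and $Z:=\{z\mid z-\lambda\nabla e(z)\in U,\ \nabla e(z)\in V\}$. If $\la\eta,\xi\ra\ge s'\|\xi\|^2$, $1+\lambda s'>0$, and $\zeta:=\xi+\lambda\eta$, then
$$
\Big\la\eta-\frac{s'}{1+\lambda s'}\zeta,\zeta\Big\ra=\la\eta-s'\xi,\xi\ra+\frac{\lambda}{1+\lambda s'}\|\eta-s'\xi\|^2\ge0.
$$
So $(L_s)$ and \eqref{eq:env} give $\nabla^2e\succeq s_\lambda I$ a.e.\ on the open set $Z$, where $s_\lambda:=s/(1+\lambda s)$. Choose $\delta\in(0,\lambda)$ such that $\nabla e$ oscillates by at most $\lambda$ on balls of radius $\delta$, and let $\tilde e$ be a mollification of $e$ with kernel supported in $B_\delta$. Define
$$
F_\lambda(z):=\tilde e(z)-\tilde e(0)-\la\nabla\tilde e(0),z\ra+\tfrac12\kappa_\lambda\|z\|^2,\qquad\kappa_\lambda:=|s-s_\lambda|+\lambda.
$$
Since $e(0)=0$ and $\nabla e(0)=0$, we have $\|\nabla F_\lambda(z)-\nabla e(z)\|\le2\lambda+\kappa_\lambda\|z\|$, and (ii) follows. Let $z\in U'$, $\nabla F_\lambda(z)\in V'$, and $z'\in B(z,\delta)$. The distance from $(z'-\lambda\nabla e(z'),\nabla e(z'))$ to $U'\times V'$ tends to zero with $\lambda$, uniformly in $z$ and $z'$. For small $\lambda$ we therefore get $B(z,\delta)\subset Z$ and $\nabla^2F_\lambda(z)\succeq(s_\lambda+\kappa_\lambda)I\succ sI$.
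\end{proof}

The second lemma is a standard deformation step.

\begin{Lemma}\label{lem:deform}
Let $g_1,\dots,g_m\in\mathcal C^1(\R^n\times\R)$, and let $C$ be a compact set on which all $g_i(\cdot,0)\le0$. Suppose that for each $x\in C$ there is $d\in\R^n$ such that
\begin{equation}\label{eq:dir}
\la\nabla_xg_i(x,0),d\ra+\partial_tg_i(x,0)<0\quad\text{whenever }g_i(x,0)=0.
\end{equation}
Then there are a continuous map $d\colon C\to\R^n$ and $t_0>0$ such that $g_i(x+td(x),t)<0$ for all $i$, all $x\in C$, and all $t\in(0,t_0]$.
\end{Lemma}
\begin{proof}
Condition \eqref{eq:dir} is convex in $d$, and a vector that works at $x$ also works at nearby points of $C$. A partition of unity thus gives a continuous choice $d(x)$. Denote the resulting left side of \eqref{eq:dir} by $c_i(x)$. By compactness, $\min\{g_i(x,0),c_i(x)\}$ is bounded above on $C$ by a negative constant. It remains to use the uniform expansion $g_i(x+td(x),t)=g_i(x,0)+tc_i(x)+o(t)$.
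\end{proof}

The third lemma turns subgradient inequalities into a convex model without shrinking the balls.

\begin{Lemma}\label{lem:ext}
Let $h$ be weakly convex, and let $\Sigma\ni(0,0)$ be a relatively open and closed subset of $(B_a\times B_b)\cap\gph\partial h$. Suppose that $h(x')\ge h(x)+\la v,x'-x\ra$ for all $(x,v),(x',v')\in\Sigma$. Then
$$
g(y):=\sup\{h(x)+\la v,y-x\ra\mid(x,v)\in\Sigma\}
$$
is a finite convex function, $(B_a\times B_b)\cap\gph\partial g=\Sigma$, and $g(x)=h(x)$ for $(x,v)\in\Sigma$.
\end{Lemma}
\begin{proof}
The hypothesis gives $g(x)=h(x)$ and $v\in\partial g(x)$ for $(x,v)\in\Sigma$, and $g$ is $b$-Lipschitz. For small $\lambda$, the map $(x,v)\mapsto x+\lambda v$ sends both $\gph\partial h$ and $\gph\partial g$ homeomorphically onto $\R^n$. Hence $\Sigma$ is open in $\gph\partial g$. It is also closed in $B_a\times B_b$, so it suffices to show that $\Sigma':=(B_a\times B_b)\cap\gph\partial g$ is connected.

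Given $(x,v)\in\Sigma'$, consider the continuous curve in $\gph\partial g$ defined by $x_t:=(I+t\partial g)^{-1}(x)$ and $v_t:=(x-x_t)/t$ for $t>0$. Monotonicity with respect to $(0,0)$ and to $(x,v)$ gives $\|x_t\|\le\|x\|$ and $\|v_t\|\le\|v\|$. The closure of this curve is therefore a connected subset of $\Sigma'$. Letting $t\downarrow0$ and $t\to\infty$ shows that it meets $\{x\}\times(\partial g(x)\cap B_b)$ and $(B_a\cap\argmin g)\times\{0\}$. These convex subsets of $\Sigma'$ contain $(x,v)$ and $(0,0)$, respectively.
\end{proof}

\section{Radius of Variational $s$-Convexity via Quadratic Bundles}\label{sec:size}

Fix $s\in\R$. For $b>0$ and $t\in\R$, put
$$
\varphi_b(t):=\int_0^t\max\{-b,\min\{s\tau,b\}\}\,d\tau,\qquad\Lambda_b(t):=bt+\varphi_b(t).
$$
Then $\varphi_b(t)=\frac s2t^2$ when $|st|\le b$. Moreover, $0\le\Lambda_b'\le2b$ and $\Lambda_b(b)=\gamma(s)b^2$. Geometrically, $\gamma(s)$ is the area of the part of $[0,1]\times[-1,1]$ below the line of slope $s$ through the origin.

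The key estimate says that a path from the reference point must climb a barrier of definite height before it can reach a point where the expected growth fails. This height does not depend on $r$.

\begin{Proposition}\label{prop:barrier}
Let $h$ be weakly convex and normalized and satisfy $(L_s)$ on $B_a\times B_b$. Let $0<R_0<a$, and let $C\subset\overline{B}_{R_0}$ be a continuum containing $0$ such that
\begin{equation}\label{eq:barrier}
\sup_{x\in C}\big[h(x)-\varphi_b(\|x\|)\big]<\Lambda_b(a)-\Lambda_b(R_0).
\end{equation}
Then $h(x)\ge\varphi_b(\|x\|)$ for all $x\in C$.
\end{Proposition}
\begin{proof}
Suppose that $h(x')<\varphi_b(\|x'\|)$ for some $x'\in C$, so that $x'\ne0$. This inequality and \eqref{eq:barrier} survive a small decrease of $a$ and $b$. After such a decrease, Lemma~\ref{lem:smooth} and $e_\lambda h\le h$ provide a smooth $F$ that satisfies both inequalities in place of $h$, with $F(0)=0$, $\nabla F(0)=0$, and
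$$
\nabla^2F\succ sI\quad\text{on }W:=\{x\mid\|x\|\le a,\ \|\nabla F(x)\|\le b\}.
$$
Drop the subscript $b$ and consider the $\mathcal C^1$ function $G:=F-\varphi(\|\cdot\|)$. Choose $c$ with $0\le\max_CG<c<\Lambda(a)-\Lambda(R_0)$. Put $\ell(R):=c+\Lambda(R_0)-\Lambda(R)$, and let $R_1\in(R_0,a)$ be the first zero of $\ell$.

If $s\ge0$, the function $\frac s2\|\cdot\|^2-\varphi(\|\cdot\|)$ is convex. If $s<0$, it vanishes near $\overline B_{R_1}$, because $\Lambda$ is constant on $[b/|s|,\infty)$ and so $\Lambda(R_1)<\Lambda(a)$ forces $R_1<b/|s|$. In both cases $G$ is strongly convex near each point of $W\cap\overline B_{R_1}$. In particular, $0$ is a strict local minimizer of $G$.

We now enlarge the ball while lowering the level. Put
$$
S_R:=\{x\mid\|x\|\le R,\ G(x)\le\ell(R)\}.
$$
Since $C\subset S_{R_0}$, compactness gives a largest $R\in[R_0,R_1]$ for which some continuum $C'\subset S_R$ contains $0$ and $x'$. The origin is isolated in $S_{R_1}$, so $R<R_1$ and $\ell(R)>0$.

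Let $x\in C'$ satisfy $G(x)=\ell(R)$; then $x\ne0$. We claim that neither of the following can happen:
\begin{equation}\label{eq:excl}
\nabla G(x)=0;\qquad\|x\|=R\ \text{ and }\ \nabla G(x)=-\mu x/R\ \text{ with }\ 0\le\mu\le\Lambda'(R).
\end{equation}
Indeed, in either case (with $\mu=0$ in the first) the vector $\nabla F(x)=(\varphi'(\|x\|)-\mu)x/\|x\|$ has norm at most $b$, since $\Lambda'=b+\varphi'$. Thus $x\in W$, and $x$ is a strict local minimizer of $G$ on $\overline B_R$. This makes $x$ isolated in $S_R$, which is impossible.

Apply Lemma~\ref{lem:deform} on $C'$ to $g_1(x,t):=\|x\|^2-(R+t)^2$ and $g_2(x,t):=G(x)-\ell(R+t)$. The conditions in \eqref{eq:dir} read
$$
\la x,d\ra<R\quad\text{and}\quad\la\nabla G(x),d\ra<-\Lambda'(R).
$$
If $g_2$ is inactive, take $d=0$. If only $g_2$ is active, take a large multiple of $-\nabla G(x)\ne0$. Suppose that both are active. If $\nabla G(x)$ is not a nonpositive multiple of $x$, take a large multiple of a vector $d$ with $\la x,d\ra\le0$ and $\la\nabla G(x),d\ra<0$. Otherwise $\nabla G(x)=-\mu x/R$, where $\mu>\Lambda'(R)$ since \eqref{eq:excl} is excluded, and we take $d=\theta x/R$ with $\Lambda'(R)/\mu<\theta<1$.

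For small $t>0$, the continuum $\{x+td(x)\mid x\in C'\}$ thus lies in $S_{R+t}$. So do the segments $[0,td(0)]$ and $[x',x'+td(x')]$: the lemma bounds their norms, and $G(0),G(x')\le0<\ell(R)$. The union of these three sets contradicts the maximality of $R$.
\end{proof}

\begin{Theorem}\label{thm:radius}
Let $f$ be $r$-level prox-regular at $\ox$ for $\ov$ with radius $\ve$, and let $(Q_s)$ hold with some $s>-r$. Then $f$ is variationally $s$-convex at $\ox$ for $\ov$ with the radius $\rho$ from \eqref{eq:rho} and with the same level $\bar\alpha$.
\end{Theorem}
\begin{proof}
Let $h$ be the normalized model. Put
$$
\gamma:=\gamma(s),\quad\sigma:=1+|s|,\quad k:=\sqrt{(r+s)/(8\gamma)},\quad b:=\ve-2\sigma\rho=(k+10\sigma)\rho.
$$
Then $2\rho<b$ and $\varphi_b(t)=\frac s2t^2$ on $[0,2\rho]$. Since $\gamma\sigma\ge\frac12$, we have
$$
\Lambda_b(b)-\Lambda_b(2\rho)\ge\gamma b^2-4b\rho\ge(\gamma k^2+6k+10\sigma)\rho^2>\Big(\frac{r+s}8+\sigma\Big)\rho^2=:E.
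$$
Consider any $p=(x,v)\in\gph\partial h$ with $\|x\|<\rho$ and $\|v-sx\|<\sigma\rho$, and set
$$
D_p(y):=h(y)-h(x)-\la v,y-x\ra-\tfrac s2\|y-x\|^2.
$$
As $\|v\|<2\sigma\rho$, the set $B(x,b)\times B(v,b)$ lies in $B_\ve\times B_\ve$. Normalize $h$ at $p$ and apply Proposition~\ref{prop:barrier} with $a=b$ and $R_0=2\rho$. For every continuum $C\subset B_\rho$ containing $x$, this gives
\begin{equation}\label{eq:star}
D_p\le E\ \text{ on }C\quad\Longrightarrow\quad D_p\ge0\ \text{ on }C.
\end{equation}
The function $D_p$ is $(r+s)$-weakly convex, and hence
\begin{equation}\label{eq:segment}
D_p\le\max\{D_p(0),D_p(y)\}+\frac{r+s}8\rho^2\quad\text{on }[0,y]\ \text{ for each }y\in B_\rho.
\end{equation}

First let $p=(0,0)$. If $D_p(y)<0$ for some $y\in B_\rho$, then \eqref{eq:segment} contradicts \eqref{eq:star} with $C=[0,y]$. So $D_{(0,0)}\ge0$ on $B_\rho$. For general $p$, it follows that
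$$
D_p(0)=\la v-sx,x\ra-D_{(0,0)}(x)\le\sigma\rho^2.
$$
If $D_p(y)<0$ for some $y\in B_\rho$, then \eqref{eq:segment} and $D_p(x)=0$ give $D_p\le E$ on $C=[x,0]\cup[0,y]$, again contradicting \eqref{eq:star}. Hence $D_p\ge0$ on $B_\rho$ for all the pairs $p$ considered.

Lemma~\ref{lem:ext} now applies to $\tilde h:=h-\frac s2\|\cdot\|^2$ with $\Sigma=(B_\rho\times B_{\sigma\rho})\cap\gph\partial\tilde h$, and the resulting $g$ satisfies $g\le\tilde h$ on $B_\rho$. Every $(x,v)\in B_\rho\times B_\rho$ satisfies $\|v-sx\|<\sigma\rho$. Therefore $g+\frac s2\|\cdot\|^2$ is an $s$-convex minorant of $h$ on $B_\rho$ with the same subdifferential graph in $B_\rho\times B_\rho$ and the same values along it. Undoing the normalization gives the required model.
\end{proof}

The next construction matches this estimate. Its localization $\Gamma$ is a piece of a linear subspace that does not depend on $r$.

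\begin{Theorem}\label{thm:sharp}
Let $n\ge2$, $s\in\R$, $\ve>0$, and $\gamma'>\gamma(s)$. For all sufficiently large $r$, there is an $r$-weakly convex function $f$ on $\R^n$ with $f(0)=0$ and $0\in\partial f(0)$ such that:
\begin{itemize}
\item[\bf(i)] $\Gamma=(B_\ve\times B_\ve)\cap\gph\partial f$ is convex, and $\qua f(x|v)=\{\frac s2\|\cdot\|^2+\delta_{\{w\,\mid\,w_2=0\}}\}$ for all $(x,v)\in\Gamma$.
\item[\bf(ii)] $f(x')<-\frac{|s|}2\|x'\|^2$ at some point $x'$ with $\|x'\|<\ve\sqrt{8\gamma'/r}$.
\end{itemize}
Thus $(Q_s)$ holds, but $f$ is not variationally $s$-convex at $0$ for $0$ with any radius $\ge\ve\sqrt{8\gamma'/r}$.
\end{Theorem}
\begin{proof}
The scaling $f\mapsto\ve^2f(\cdot/\ve)$ allows us to take $\ve=1$. Let first $n=2$, and write $\varphi=\varphi_1$. Choose $\beta>1$ and $\gamma_1,\gamma_2$ such that $\gamma(s)+\beta-1<\gamma_1<\gamma_2<\gamma'$. For $|t|\le1$ we have $\beta t+\varphi(t)\le\Lambda_1(1)+\beta-1<\gamma_1$. Hence
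$$
\omega(t):=\sqrt{\gamma_1-\beta t-\varphi(t)}
$$
is positive and of class $\mathcal C^{1,1}$ near $[-1,1]$. For large $k$, define
$$
f(x):=\gamma_1-\beta x_1-\big(kx_2-\omega(x_1)\big)^2=\varphi(x_1)+2k\,\omega(x_1)x_2-k^2x_2^2
$$
on $[-1,1]\times[0,1]$, and $f:=\infty$ elsewhere. Almost everywhere on this rectangle, the Hessian is $\operatorname{diag}(0,-2k^2)+O(k)$. So $f$ is $r$-weakly convex for $r=2k^2+Lk$ with a constant $L$, and every large $r$ has this form.

At a point of $B_1$ with $x_2>0$, we have $\nabla f(x)=(-\beta+2u\omega'(x_1),-2ku)$, where $u:=kx_2-\omega(x_1)$. If the second component has modulus less than $1$, then the first has modulus at least $\beta-\max|\omega'|/k$, which exceeds $1$ for large $k$. Such points contribute nothing to $\Gamma$. For $|x_1|<1$,
$$
\partial f(x_1,0)=\{\varphi'(x_1)\}\times(-\infty,2k\omega(x_1)],
$$
and $2k\omega>1$ for large $k$. Since $|\varphi'(x_1)|<1$ exactly when $|sx_1|<1$, we obtain
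$$
\Gamma=\{(x,v)\in B_1\times B_1\mid x_2=0,\ v_1=sx_1\}.
$$
For $(x,v)\in\Gamma$ and small $w$ with $w_2\ge0$,
$$
f(x+w)-f(x)-\la v,w\ra=\tfrac s2w_1^2+w_2\big(2k\omega(x_1+w_1)-v_2-k^2w_2\big).
$$
The last factor has a positive limit as $w\to0$. Hence the second-order difference quotients epi-converge to $sw_1^2+\delta_{\{w_2=0\}}$ at every point of $\Gamma$, which proves (i).

At $x':=(0,2\sqrt{\gamma_2}/k)$, the value $f(x')=4\sqrt{\gamma_1\gamma_2}-4\gamma_2$ is negative and independent of $k$, while $\|x'\|\sim\sqrt{8\gamma_2/r}$. This proves (ii). For $n>2$, add $\frac s2(x_3^2+\dots+x_n^2)$ to $f$; then $\Gamma$ is described by $x_2=0$ and $v_i=sx_i$ for $i\ne2$, and the same computations apply. Finally, variational $s$-convexity with radius $\rho'$ would imply $f\ge\frac s2\|\cdot\|^2$ on $B_{\rho'}$.
\end{proof}

\begin{Corollary}\label{cor:asymp}
Let $\Theta_n(r,s)$ be the supremum of the numbers $\theta$ such that, on $\R^n$, $r$-level prox-regularity with radius $\ve$ and $(Q_s)$ always imply variational $s$-convexity with radius $\theta\ve$. Then
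$$
\lim_{r\to\infty}\sqrt r\,\Theta_n(r,s)=\sqrt{8\gamma(s)}\quad\text{for all }n\ge2\text{ and }s\in\R.
$$
\end{Corollary}
\begin{proof}
Combine Theorems~\ref{thm:radius} and \ref{thm:sharp}.
\end{proof}

\begin{Remark}\label{rem:size}
{\bf(i)} Monotonicity can also fail at distance of order $r^{-1/2}$. For $k>1$, let $f(x):=8(2-x_1)kx_2(1-kx_2)$ on $[-1,1]\times[0,1/k]$ and $f:=\infty$ elsewhere. This function is $r$-weakly convex with $r=O(k^2)$. Inside the rectangle, $|\partial_2f|<1$ forces $|1-2kx_2|<1/8$ and so $|\partial_1f|>1$. For $\ve=1$, the set $\Gamma$ therefore consists of the two flat pieces on which $v_1=0$ and $x_2\in\{0,1/k\}$. It satisfies $(Q_0)$, but its part in $B_{\rho'}\times B_{\rho'}$ is not monotone for any $\rho'>1/k$.

{\bf(ii)} In Theorem~\ref{thm:radius}, $\ve$ must be the radius of a weakly convex {\em model}. It is not enough to assume $f(x')\ge f(x)+\la v,x'-x\ra-\frac r2\|x'-x\|^2$ for subgradients $v\in B_\ve$. This inequality holds for the function equal to $0$ at the origin, to $-\ve^2/r$ at one point of norm $3\ve/r$, and to $\infty$ elsewhere. All its bundles equal $\{\delta_{\{0\}}\}$, yet its radius of variational convexity at $0$ for $0$ is at most $3\ve/r$.
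\end{Remark}

\section{Connected Localizations and the Shape of Neighborhoods}\label{sec:shape}

Denote by $\Gamma_0$ the connected component of $\Gamma$ containing $(\ox,\ov)$. Since $\Gamma$ is homeomorphic to an open subset of $\R^n$, its components are path-connected, open, and closed in $\Gamma$. The failures in Section~\ref{sec:size} all involve points off $\Gamma_0$. We now ask whether $(Q_0)$ implies, with no shrinking, that
\begin{equation}\label{eq:SI}
f(x')\ge f(x)+\la v,x'-x\ra\quad\text{for all }(x,v),(x',v')\in\Gamma_0.
\end{equation}
We begin with the two cases in which it does.

\begin{Theorem}\label{thm:balls}
Let $f$ be prox-regular at $\ox$ for $\ov$ on $U\times V=B(\ox,a)\times B(\ov,b)$, and let $(Q_s)$ hold with $s\ge0$. Then \eqref{eq:SI} holds, and
$$
\la v-v',x-x'\ra\ge s\|x-x'\|^2\quad\text{for all }(x,v),(x',v')\in\Gamma_0.
$$
Moreover, $\Gamma_0=(U\times V)\cap\gph\partial g$ for a finite convex function $g$ that agrees with $f$ along $\Gamma_0$.
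\end{Theorem}
\begin{proof}
We first treat a smooth function $F$ with $\nabla F(0)=0$ and $\nabla^2F\succ sI$ on $W_1$, where
$$
W_\theta:=\{x\mid\|x\|\le\theta a,\ \|\nabla F(x)\|\le\theta b\},\qquad0<\theta\le1.
$$
Since $W_1$ is compact, we may increase $s$ slightly and assume that $s>0$. Let $K_\theta$ be the component of $W_\theta$ containing $0$, and put
$$
m(x,y):=\la\nabla F(x)-\nabla F(y),x-y\ra-s\|x-y\|^2.
$$
There is $\delta>0$ such that $m(x,y)>0$ for $x,y\in W_1$ with $0<\|x-y\|<\delta$. Call $\theta$ {\em bad} if $m(x,y)\le0$ for two distinct points of $K_\theta$. If bad numbers exist, then by compactness their infimum is positive and is itself bad. Let $\theta$ be this infimum, or let $\theta=1$ if there are none. Below we write $v=\nabla F(x)$ and $H=\nabla^2F(x)$. The two constraints defining $W_\theta$, squared and halved, have the gradients $x$ and $Hv$.

{\em Step 1: $K_\theta$ is open in $W_\theta$, and the Mangasarian--Fromovitz condition holds on it.} Let $W_\theta^\circ$ be defined by strict inequalities, and let $O$ be its component containing $0$. Any two points of $O$ lie in $K_{\theta'}$ for some $\theta'<\theta$. Hence $m\ge0$ on $\overline O\times\overline O$, and in particular $\la x,v\ra\ge0$ on $\overline O$.

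Let $x\in\overline O$ and $\alpha x+\beta Hv=0$, where $\alpha,\beta\ge0$ vanish for inactive constraints. Taking the inner product with $v$ gives $\beta=0$, and then $\alpha=0$. So some direction $d$ strictly decreases all active constraints at $x$. There are then $\tau>0$ and a ball $N$ around $x$ such that $N+\tau d\subset W_\theta^\circ$ and $y+td\in W_\theta^\circ$ for all $y\in N\cap W_\theta$ and $0<t\le\tau$. Since $N$ meets $O$, we get $N+\tau d\subset O$, and hence $N\cap W_\theta\subset\overline O$. Thus $\overline O$ is open and closed in $W_\theta$, so it equals $K_\theta$.

{\em Step 2: no number is bad.} Otherwise $m(x,y)=0$ for some distinct $x,y\in K_\theta$, and $x$ is a local minimizer of $m(\cdot,y)$ on $W_\theta$. With $\xi:=x-y$ and $\eta:=v-\nabla F(y)$, the Karush--Kuhn--Tucker (KKT) conditions read
$$
\eta+H\xi-2s\xi+\alpha x+\beta Hv=0.
$$
Take the inner product with $u:=\xi+\beta v$ and use $\la\eta-s\xi,\xi\ra=0$ to get
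$$
\la(H-sI)u,u\ra+\alpha\la x,\xi\ra+\beta\la v,\eta\ra+\alpha\beta\la x,v\ra+s\beta^2\|v\|^2=0.
$$
All five terms are nonnegative: $\alpha>0$ implies $\|x\|\ge\|y\|$, $\beta>0$ implies $\|v\|\ge\|\nabla F(y)\|$, and $\la x,v\ra\ge0$ by Step~1. The first and last terms now give $u=0$ and $\beta v=0$. Hence $\xi=0$, a contradiction. So $\theta=1$, and $m(x,y)>0$ for distinct $x,y\in K_1$.

{\em Step 3: the gradient inequality holds on $K_1$.} Fix $y\in K_1$, put $w:=\nabla F(y)$, and let $x$ minimize $F-\la w,\cdot\ra$ on $K_1$. By Step~1, the KKT conditions $v-w+\alpha x+\beta Hv=0$ hold. If $\beta>0$, then $\|v\|\ge\|w\|$ and the left side has positive inner product with $v$. So $\beta=0$. The inner product with $x-y$ then gives $\la v-w,x-y\ra\le0$, and $x=y$ by Step~2.

{\em Step 4: passage to $f$.} Normalize the model $h$. Any two points of $\Gamma_0$ lie with $(0,0)$ in a continuum $C\subset\Gamma_0$, and $C\subset B_{a'}\times B_{b'}$ for some $a'<a$ and $b'<b$. Apply Lemma~\ref{lem:smooth} with $U'=\overline B_{a'}$ and $V'=\overline B_{b'}$. By \eqref{eq:env},
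\begin{equation}\label{eq:limit}
F_\lambda(x+\lambda v)\to h(x),\quad\nabla F_\lambda(x+\lambda v)\to v\quad\text{uniformly for }(x,v)\in C.
\end{equation}
For small $\lambda$, the continuum $\{x+\lambda v\mid(x,v)\in C\}$ thus lies in the set $K_1$ built from $F_\lambda$, $a'$, and $b'$. Letting $\lambda\downarrow0$ in Steps~2 and 3 gives both inequalities. The last assertion follows from Lemma~\ref{lem:ext}.
\end{proof}

\begin{Proposition}\label{prop:plane}
Let $n\le2$, and let $f$ be prox-regular on $U\times V$ and satisfy $(Q_0)$. Then \eqref{eq:SI} holds, and it holds with any other component of $\Gamma$ in place of $\Gamma_0$.
\end{Proposition}
\begin{proof}
Normalize $h$, and let $C\subset\Gamma$ be a continuum containing the two given pairs. Mollifying the gauges of $U$ and $V$ gives $\mathcal C^\infty$ convex functions $p_1,p_2$ and numbers $t'<t''$ such that $p_1(x)<t'$ and $p_2(v)<t'$ on $C$, while $U':=\{p_1\le t''\}$ and $V':=\{p_2\le t''\}$ are compact subsets of $U$ and $V$. Take $F=F_\lambda$ from Lemma~\ref{lem:smooth}. By Sard's theorem, the map $(p_1,p_2\circ\nabla F)$ has a regular value $(t_1,t_2)\in(t',t'')^2$. Put
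$$
g_1:=p_1-t_1,\quad g_2:=p_2\circ\nabla F-t_2,\quad W:=\{g_1\le0,\ g_2\le0\}.
$$
On $W$ we have $H:=\nabla^2F(x)\succ0$ and $\nabla g_2(x)=H\nabla p_2(v)$, where $v:=\nabla F(x)$. The active constraint gradients are linearly independent, because $t_i>\min p_i$ and $(t_1,t_2)$ is regular. For small $\lambda$, both $g_i$ are negative on the continuum $C_\lambda:=\{x+\lambda v\mid(x,v)\in C\}$. Fix $y\in C_\lambda$, and put $w:=\nabla F(y)$ and $\Phi:=F-\la w,\cdot\ra$. By \eqref{eq:limit}, it suffices to show that $\Phi\ge\Phi(y)$ on $C_\lambda$.

We claim that every KKT point of $\Phi$ on $W$ is a strict local minimizer. Let
$$
v-w+\alpha\nabla p_1(x)+\beta H\nabla p_2(v)=0
$$
with multipliers $\alpha,\beta\ge0$. If $\beta=0$, the claim follows from the convexity of $p_1$ and the strong convexity of $\Phi$ near $x$. The case $\alpha=0<\beta$ is ruled out by taking the inner product with $\nabla p_2(v)$, since $\la\nabla p_2(v),v-w\ra\ge p_2(v)-p_2(w)>0$. If $\alpha,\beta>0$, then $n=2$ and $(g_1,g_2)$ are local coordinates at $x$. In these coordinates $\Phi=\Phi(x)-\alpha g_1-\beta g_2+o(|g_1|+|g_2|)$, which proves the claim.

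Suppose that $\Phi(y')<\Phi(y)$ for some $y'\in C_\lambda$. Let $c$ be the least number for which some continuum $C'\subset W\cap\{\Phi\le c\}$ contains $y$ and $y'$. A KKT point of $C'$ at level $c$ would be isolated in $C'$, so there is none. In particular, $\Phi(y)<c$. By linear independence and Gordan's theorem, Lemma~\ref{lem:deform} applies on $C'$ to $g_1$, $g_2$, and $\Phi-c$. The deformed continuum, together with the segments traced by $y$ and $y'$, lies in $W\cap\{\Phi<c\}$. This contradicts the choice of $c$.
\end{proof}

Step~2 of Theorem~\ref{thm:balls} relied on the sign of $\la x,v\ra$, which for balls is the sign of the inner product of the two outer normals. The next lemma shows how rigid this sign condition is. We use Kakutani's theorem \cite{Ka}: {\em a norm on $\R^n$, $n\ge3$, comes from an inner product if every two-dimensional subspace is the range of a linear projection of norm one.}

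\begin{Lemma}\label{lem:ellipsoid}
Let $n\ge3$, and let $p_U$ and $p_V$ be the gauges of bounded open convex neighborhoods $U$ and $V$ of $0$. Suppose that
\begin{equation}\label{eq:normals}
\la\nabla p_U(x),\nabla p_V(v)\ra\ge0\quad\text{whenever }\la x,v\ra=0\text{ and both gradients exist}.
\end{equation}
Then $U=A(B_1)$ and $V=A^{-T}(B_b)$ for some invertible matrix $A$ and some $b>0$.
\end{Lemma}
\begin{proof}
The nondifferentiability set of a gauge is a cone of measure zero. By Fubini's theorem, for a.e.\ $v$ the function $p_U$ is differentiable at a.e.\ point of $v^\perp$, and $p_V$ is differentiable at $\pm v$. For such $v$, put $m_\pm:=\nabla p_V(\pm v)/p_V(\pm v)$. Euler's identity gives $\la m_\pm,v\ra=\pm1$, so $u:=m_++m_-\in v^\perp$. By \eqref{eq:normals}, $\la\nabla p_U(x),u\ra\ge0$ for a.e.\ $x\in v^\perp$. Convexity and continuity yield $p_U(x+u)\ge p_U(x)$ for all $x\in v^\perp$, and the choice $x=-u$ shows that $u=0$.

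Now $u$ is the gradient at $v$ of $\log[p_V(v)/p_V(-v)]$. This function is odd and locally Lipschitz on the connected set $\R^n\setminus\{0\}$, so it vanishes identically. Thus $p_V$ is even. Since \eqref{eq:normals} is symmetric in $U$ and $V$, the gauge $p_U$ is even as well, and so it is a norm.

As $m_-=-m_+$, condition \eqref{eq:normals} gives
\begin{equation}\label{eq:orth}
\la\nabla p_U(x),m_+\ra=0\quad\text{for a.e.\ }x\in v^\perp.
\end{equation}
Hence $p_U(x+tm_+)\ge p_U(x)$ for all $x\in v^\perp$ and $t\in\R$. In other words, the projection onto $v^\perp$ along $m_+$ has $p_U$-norm one. Passing to limits, every hyperplane through $0$ is the range of a norm-one projection. This extends to all nonzero subspaces by induction on the codimension. Indeed, let $P$ be a norm-one projection onto $Y$, let $Z\ne\{0\}$ be a hyperplane of $Y$, and let $P'$ be a norm-one projection onto $Z+\ker P$. Then $PP'$ is a norm-one projection onto $Z$.

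By Kakutani's theorem, $U=A(B_1)$ for an invertible $A$. The substitution $(x,v)\mapsto(A^{-1}x,A^Tv)$ preserves \eqref{eq:normals}, so we may assume that $p_U=\|\cdot\|$. Then \eqref{eq:orth} gives $\nabla\log p_V(v)=m_+=v/\|v\|^2$ a.e. Thus $p_V$ is a multiple of $\|\cdot\|$.
\end{proof}

We can now classify the neighborhoods for which no shrinking is needed.

\begin{Theorem}\label{thm:shape}
For bounded open convex neighborhoods $U$ and $V$ of $0\in\R^n$, the following are equivalent:
\begin{itemize}
\item[\bf(i)] Inequality \eqref{eq:SI} holds for every $f$ that is prox-regular at $0$ for $0$ on $U\times V$ and satisfies $(Q_0)$.
\item[\bf(ii)] The set $\Gamma=(U\times V)\cap\gph\partial f$ is monotone whenever $f$ is finite and weakly convex, $0\in\partial f(0)$, $\Gamma$ is connected, and $(Q_s)$ holds with some $s>0$.
\item[\bf(iii)] Either $n\le2$, or $U=A(B_1)$ and $V=A^{-T}(B_b)$ for some invertible matrix $A$ and some $b>0$.
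\end{itemize}
\end{Theorem}
\begin{proof}
Implication (iii)$\Rightarrow$(i) follows from Proposition~\ref{prop:plane} and from Theorem~\ref{thm:balls} applied to $f\circ A$. Implication (i)$\Rightarrow$(ii) follows by adding two instances of \eqref{eq:SI}. Assume that (iii) fails. We construct a function violating (ii).

{\em Step 1: two points of $U$.} By Lemma~\ref{lem:ellipsoid} and homogeneity, there are orthogonal boundary points $x_*$ of $U$ and $v_*$ of $V$ at which $\nu:=\nabla p_U(x_*)$ and $m:=\nabla p_V(v_*)$ exist and $c:=-\la\nu,m\ra>0$. We have
$$
\la\nu,x_*\ra=\la v_*,m\ra=1,\qquad\la\nu,\cdot\ra<1\ \text{ on }U,\qquad\la\cdot,m\ra<1\ \text{ on }V.
$$
Since $n\ge3$, there is $e\ne0$ orthogonal to $x_*$ and $m$ with $\pm e\in V$. Define the linear functions
$$
t(x):=\la v_*,x\ra,\qquad y(x):=\la e,x\ra,\qquad z(x):=\la\nu,x\ra+c\,t(x).
$$
The triple $(t,y,z)$ equals $(0,0,1)$ at $x_*$ and $(1,0,0)$ at $m$. As $y\ne0$, it equals $(0,1,0)$ at some vector $d$. Put
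$$
x^\pm:=x_*+\tau\big(\tfrac c2x_*+m\pm d\big).
$$
Since $\la\nu,\frac c2x_*+m\pm d\ra=-\frac c2<0$, we can fix a small $\tau>0$ with $x^\pm\in U$. At these points, $(t,y,z)=(\tau,\pm\tau,1+c\tau/2)$.

{\em Step 2: the function.} Take a smooth $\psi\ge0$ on $\R$ with $\psi(y)=|y|$ for $|y|\ge\tau/8$. Let $\mu$ be a compactly supported $\mathcal C^2$ function that coincides near $\overline U$ with
$$
\max\big\{0,\ z-1-\tfrac{c\tau}8-\tfrac c4\psi(y)\big\}^3.
$$
Let $P(x):=\|x-t(x)m\|^2+t(x)^2$, a positive-definite quadratic form. With small $\kappa,\delta>0$ to be chosen in this order, define
$$
G:=\mu+\kappa P,\qquad f:=\max\{t,|y|\}+\delta G.
$$
The function $f$ is finite and weakly convex. Since $\nabla G(0)=0$, we have $0\in\partial f(0)$. Moreover, $\la\nabla G(x),m\ra=2\kappa\,t(x)$ on $U$.

{\em Step 3: the bundle test.} Let $x\in U$. If $t(x)>|y(x)|$, then $\la\nabla f(x),m\ra=1+2\delta\kappa\,t(x)>1$, so $\nabla f(x)\notin V$. Therefore $(x,v)\in\Gamma$ implies $t\le|y|$ at $x$, and hence $z<1+c|y|$. If $|y(x)|\le\tau/8$, it follows that $\mu$ vanishes near $x$. If $|y(x)|>\tau/8$, then near $x$ the function $\mu$ is the cube of the positive part of an affine function. In both cases $f-\delta\kappa P$ is convex near $x$. Thus $(Q_s)$ holds with $s:=2\delta\kappa\min_{\|w\|=1}P(w)>0$.

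{\em Step 4: connectedness.} For small $\delta$, we have $\pm e+\delta\nabla G(x)\in V$ for all $x\in U$. The sets
$$
\Gamma^\pm:=\{(x,\pm e+\delta\nabla G(x))\mid x\in U,\ \pm y(x)\ge\max\{t(x),0\}\}
$$
are then subsets of $\Gamma$, and they are connected as continuous images of convex sets. Each nonempty fiber $\{x\}\times(\partial f(x)\cap V)$ of $\Gamma$ is convex and, by Step~3, meets $\Gamma^+\cup\Gamma^-$. The fiber over $0$ meets both sets. Hence $\Gamma$ is connected.

{\em Step 5: failure of monotonicity.} Put
$$
w^\pm:=\nabla G(x^\pm)+3\kappa\tau(\pm e-v_*),\qquad v^\pm:=v_*+\delta w^\pm.
$$
We have $x^+-x^-=2\tau d$ and $\la\nabla\mu(x^\pm),d\ra=\mp\frac{3c}4(c\tau/8)^2$. So we can fix $\kappa>0$ small enough that $\la w^+-w^-,x^+-x^-\ra<0$. Since $\partial f(x^\pm)=[v_*,\pm e]+\delta\nabla G(x^\pm)$, we get $v^\pm\in\partial f(x^\pm)$ once $3\delta\kappa\tau\le1$. Also $\la w^\pm,m\ra=-\kappa\tau$, so $p_V(v^\pm)=1-\delta\kappa\tau+o(\delta)<1$ for small $\delta$. Thus $(x^\pm,v^\pm)\in\Gamma$, while $\la v^+-v^-,x^+-x^-\ra<0$.
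\end{proof}

\begin{Remark}
{\bf(i)} For $n\ge3$, the counterexample applies when $U$ or $V$ is a cube. It applies even when both are Euclidean balls, if one of them is not centered at the reference point.

{\bf(ii)} For $s>0$, Theorem~\ref{thm:balls} gives strong monotonicity with the exact modulus, but we do not claim \eqref{eq:SI} with the additional term $\frac s2\|x'-x\|^2$ on all of $\Gamma_0$. Drori \cite{Dr} showed that the dual inequality, for convex functions with a Lipschitz gradient, can fail on an open convex domain.
\end{Remark}

\section{Tilt Stability of Local Minimizers}\label{sec:tilt}

Tilt stability of $\ox$ means that, for some $\delta>0$, the mapping
$$
M_\delta(v):=\argmin_{\|x-\ox\|<\delta}\{f(x)-\la v,x\ra\}
$$
is single-valued and Lipschitz near $v=0$ with $M_\delta(0)=\ox$. The following quantitative counterpart of \cite[Theorem~5.2]{KMPV} separates two scales. A Lipschitz branch of stationary points exists for a range of tilts independent of $r$, whereas the ball on which minimality can be guaranteed has radius of order $\ve/\sqrt r$.

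\begin{Corollary}
Let $f$ be $r$-level prox-regular at $\ox$ for $\ov=0$ with radius $\ve$, let $(Q_s)$ hold with $s>0$, and let $\rho$ be given by \eqref{eq:rho}. Then:
\begin{itemize}
\item[\bf(i)] For $\|v\|<\min\{1,s\}\ve$, there is exactly one $x(v)$ with $(x(v),v)\in\Gamma_0$, and $x(\cdot)$ is $s^{-1}$-Lipschitz.
\item[\bf(ii)] For $0<\delta\le\rho$, the mapping $M_\delta$ is single-valued and $s^{-1}$-Lipschitz on $\{v\mid\|v\|<\min\{1,s\}\delta\}$, with $M_\delta(0)=\ox$.
\end{itemize}
If $n\ge2$, $\gamma'>\gamma(s)$, and $r$ is large, then some such $f$ has $\ox\notin M_\delta(0)$ for all $\delta\ge\ve\sqrt{8\gamma'/r}$.
\end{Corollary}
\begin{proof}
Let $\ox=0$. Uniqueness and the Lipschitz bound in (i) follow from Theorem~\ref{thm:balls}. For existence, take $g$ from that theorem, choose $a$ with $\|v\|/s<a<\ve$, and let $x$ minimize $g-\la v,\cdot\ra$ on $\overline B_a$. Then $v=w+\mu x$ with $w\in\partial g(x)$ and $\mu\ge0$, where $\mu=0$ if $\|x\|<a$. Since $\la w,x\ra\ge0$, we have $\|w\|\le\|v\|<\ve$, so $(x,w)\in\Gamma_0$. Hence $\|x\|\le\|w\|/s<a$, and $w=v$.

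For (ii), let $\widehat f$ be the $s$-convex model from Theorem~\ref{thm:radius}. The unique minimizer $x$ of $\widehat f-\la v,\cdot\ra$ is an $s^{-1}$-Lipschitz function of $v$ that vanishes at $0$. For the stated tilts, $(x,v)\in B_\delta\times B_\delta$, so $f(x)=\widehat f(x)$. Since $\widehat f\le f$ on $B_\delta$, we get $M_\delta(v)=\{x\}$. The last assertion follows from Theorem~\ref{thm:sharp}.
\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

Unlike the Hessian test, the quadratic bundle test does not in general keep the neighborhood on which it is applied. For $n\ge2$, the worst-case ratio of radii is asymptotic to $\sqrt{8\gamma(s)/r}$. For nonnegative bundles, the subgradient inequality survives on the whole connected piece through the reference pair, for all functions, exactly when $n\le2$ or the two bounded convex neighborhoods are centered ellipsoids that are polar up to scaling.

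We have not determined $\Theta_n(r,s)$ for fixed $r$, nor the best constant in the radius when only monotonicity of the localization is required. The estimate \eqref{eq:rho} does not depend on $n$, which suggests a version in Hilbert spaces. Our proof relies on compactness and does not give one.

\end{document}
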